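# Concentrator Location with Splittable Traffic and Hard Capacities: A 2 ln n Approximation Algorithm and a Matching Hardness Bound

Claude

*Autonomous unpublished manuscript*

The star-star concentrator location problem is considered with $n$ terminals whose traffic may be split, with hard capacities that may vary from site to site, and with costs that need not be metric. This model contains the capacitated plant location problem. A randomized algorithm is given that produces, in expected polynomial time, a feasible design and a lower bound whose ratio is at most $2\ln n+O(\ln^{2/3}n)$. The ratio depends neither on the number of sites nor on the size of the data. It is also shown that, unless NP ⊆ BPP, no polynomial-time algorithm has ratio $(2-\delta)\ln n$ for any fixed $\delta>0$. Under this assumption the approximation threshold is therefore $2\ln n$, twice that of set cover. For integer traffic and integer capacities at most $n^\kappa$, with $\kappa>0$ fixed, the threshold is shown to be $\min\{\kappa,2\}\ln n$.

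## I. INTRODUCTION

In a centralized network, each terminal reaches the central site either directly or through a concentrator of limited capacity. The star-star concentrator location problem (SSCLP) asks where to install concentrators, and how to assign the terminals, at least total cost. Mirzaian [13] studied it for terminals with unit traffic and concentrators of capacity $k$. His Lagrangian algorithm finds upper and lower bounds with $\bar z/\underline z\leqslant k$. He asked whether this guarantee can be improved, and whether the dual vectors can be exploited by multiplier adjustment.

A terminal site often stands for many terminals, or for a volume of traffic that can be divided among lines. The capacities are then unrelated to the number $n$ of terminal sites, and a bound in terms of $k$ may say little. This paper determines the best possible guarantee in that setting.

The closest earlier results rest on Wolsey's greedy algorithm for submodular covering [17]. It gives ratios logarithmic in the numerical data, for capacitated covering and location [3, 5] and for source location [2, 10]. Li and Khuller [11] allow the load of a terminal to depend on the site. They obtain the ratio $1+\ln(n/\epsilon)$, but may leave an $\epsilon$ fraction of a terminal unserved. For covering integer programs the dependence on the data was removed in [9]. On the negative side, SSCLP contains set cover, which is NP-hard to approximate within $(1-\delta)\ln n$ [6, 7, 14].

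We show that the right answer is $2\ln n$. Theorem 4 gives a randomized algorithm with ratio $(2+o(1))\ln n$ that serves all traffic and exceeds no capacity, even with site-dependent loads. Theorem 6 shows that the constant 2 cannot be lowered unless NP ⊆ BPP, even if all terminals have the same traffic and only two capacities occur. It follows that, under the same assumption, the greedy bound $\ln k$ is asymptotically best possible for polynomially large $k$ up to $n^2$, and that larger capacities make the problem no harder to approximate.

The factor 2 has a simple source. Two terminals can compete for one small concentrator, so $n$ terminals can encode about $n^2$ covering requirements. The main step of the algorithm's analysis (Theorem 1) shows, in effect, that competition among three or more terminals adds nothing to competition among pairs.

We use several known tools: monotonicity of optimal solutions on a lattice [16], Wolsey's inequalities [17], rounding that either succeeds or finds a cut [1, 4], multiplicative weights [15], and partition systems [7, 12].

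## II. NOTATION, ASSUMPTIONS, AND PROBLEM FORMULATION

There are terminals $1,\dots,n$, with $n\geqslant2$, potential concentrator sites $1,\dots,m$, and a central site $0$ of unlimited capacity. A concentrator at site $j$ costs $d_j\geqslant0$ and has capacity $k_j>0$. Sending all the traffic of terminal $i$ to site $j$ costs $c_{ij}\geqslant0$ and, for $j\geqslant1$, uses $a_{ij}>0$ units of capacity. All data are rational and written in binary. The problem is

$$v(\mathrm P)=\min\ \sum_{i=1}^n\sum_{j=0}^m c_{ij}x_{ij}+\sum_{j=1}^m d_jy_j\tag{P}$$

subject to

(i) $\sum_{j=0}^m x_{ij}=1,\quad 1\leqslant i\leqslant n$;

(ii) $\sum_{i=1}^n a_{ij}x_{ij}\leqslant k_jy_j,\quad 1\leqslant j\leqslant m$;

(iii) $x_{ij}\geqslant0,\ y_j\in\{0,1\}$.

An instance is *integral* if $a_{ij}=a_i$ and all $a_i$ and $k_j$ are integers. We then put $k=\max_jk_j$. In an integral instance some optimal solution divides traffic only in whole units. The problem of [13] is the case $a_i=1$, $k_j=k$. Prohibitive costs can be used to forbid a line or to remove the central site.

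For a set $Y$ of concentrator sites, let $d(Y)=\sum_{j\in Y}d_j$, and let $c(Y)$ be the least line cost when $Y$ is open. Thus $v(\mathrm P)=\min_Y[d(Y)+c(Y)]$. We write $Y+j$ for $Y\cup\{j\}$ and $r^+$ for $\max\{r,0\}$. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

A family of sets is *decreasing* if it is closed under taking subsets. We use Harris's inequality [8]: if a random set contains its elements independently, then two decreasing events $A,A'$ satisfy $\Pr(A\cap A')\geqslant\Pr(A)\Pr(A')$.

## III. THE DUAL WITH BOUNDED MULTIPLIERS

Fix a vector $\pi$ with $0\leqslant\pi_i\leqslant c_{i0}$. Let $h(Y)$ be the value of $c(Y)$ when each $c_{i0}$ is lowered to $\pi_i$. In the dual, $\pi_i$ is an upper bound on the multiplier $\lambda_i$ of constraint (i).

Let $\mathcal L$ be the set of vectors $z=(\lambda,\sigma,\rho)$ satisfying

$$0\leqslant\lambda_i\leqslant\pi_i,\qquad \lambda_i\leqslant c_{ij}+a_{ij}\sigma_j,\qquad 0\leqslant\rho_j\leqslant\sigma_j$$

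for all $1\leqslant i\leqslant n$ and $1\leqslant j\leqslant m$. Put

$$w(z)=\sum_i\lambda_i-\sum_jk_j(\sigma_j-\rho_j),\qquad \mathcal L(Y)=\{z\in\mathcal L:\rho_j=0\text{ for }j\in Y\}.$$

For $j\notin Y$ we may take $\rho_j=\sigma_j$ as large as we please, so a closed site imposes no constraint. Linear programming duality therefore gives

$$h(Y)=\max\{w(z):z\in\mathcal L(Y)\}.\tag1$$

The set $\mathcal L(Y)$ contains $0$ and is closed under $\wedge$ and $\vee$. It also contains every member of $\mathcal L$ that lies below one of its own members. Since $w$ is linear,

$$w(z\wedge z')+w(z\vee z')=w(z)+w(z').\tag2$$

In particular,

$$w(z\wedge z')\geqslant w(z)+w(z')-h(Y)\qquad\text{for }z,z'\in\mathcal L(Y).\tag3$$

**Lemma 1.** The following statements hold.

(i) Problem (1) has a least optimal solution $z(Y)=(\lambda(Y),\sigma(Y),\rho(Y))$, computable in polynomial time.

(ii) $z(Y)$ is nonincreasing in $Y$ and nondecreasing in $\pi$.

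(iii) $h$ is nonincreasing and supermodular, and $0\leqslant h\leqslant c$.

(iv) Call terminal $i$ *blocked* at $Y$ if $\lambda_i(Y)=\pi_i<c_{i0}$. If no terminal is blocked at $Y$, then $h(Y)=c(Y)$.

*Proof.* (i) By (3), the optimal solutions are closed under $\wedge$. Hence the one with the smallest coordinate sum is least.

(ii) Let $z$ belong to $(Y,\pi)$ and $z'$ to $(Y',\pi')$, where $Y\subseteq Y'$ and $\pi'\leqslant\pi$. Then $z\vee z'$ is feasible for the first problem, so $w(z\wedge z')\geqslant w(z')$ by (2). Since $z\wedge z'$ is feasible for the second problem, it is optimal there. Thus $z'\leqslant z$.

(iii) We have $z(Y)\vee z(Y')\in\mathcal L(Y\cap Y')$ and $z(Y)\wedge z(Y')\in\mathcal L(Y\cup Y')$. By (2), $h(Y)+h(Y')\leqslant h(Y\cap Y')+h(Y\cup Y')$. The other claims are immediate.

(iv) Raising every $\pi_i$ to $c_{i0}$ relaxes only constraints that are slack at $z(Y)$. So $z(Y)$ remains optimal. ■

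Let $C>0$ be a budget for the lines, and put $f(Y)=(h(Y)-C)^+$. When $f(Y)>0$, define

$$\alpha_j(Y)=\frac{f(Y)-f(Y+j)}{f(Y)}\in[0,1].$$

**Lemma 2.** If $f(Y)>0$ and $c(Y^*)\leqslant C$, then $\sum_{j\in Y^*}\alpha_j(Y)\geqslant1$.

*Proof.* This is clear if $f(Y+j)=0$ for some $j\in Y^*$. Otherwise supermodularity gives

$$\sum_{j\in Y^*}[f(Y)-f(Y+j)]=\sum_{j\in Y^*}[h(Y)-h(Y+j)]\geqslant h(Y)-h(Y\cup Y^*)\geqslant f(Y).\qquad■$$

These inequalities hold for every choice of $\pi$. They will supply the lower bounds.

## IV. AN INEQUALITY FOR RANDOM DUAL SOLUTIONS

### A. Quantile Vectors

For $z\in\mathcal L$ let $\hat w(z)=\max\{w(\zeta):\zeta\in\mathcal L,\ \zeta\leqslant z\}$. This function is nonnegative and nondecreasing, and it is at most $h(Y)$ on $\mathcal L(Y)$.

Let $Z$ be a random element of $\mathcal L$ taking finitely many values. For $0<u\leqslant1$, define its *quantile vector* $Q(u)$ in each coordinate $\nu$ by

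$$Q_\nu(u)=\max\{r:\Pr(Z_\nu\geqslant r)\geqslant u\}.$$

Each constraint of $\mathcal L$ bounds one coordinate by a constant or by an increasing function of another coordinate. Hence $Q(u)\in\mathcal L$. Likewise $Q(u)\in\mathcal L(Y)$ if $Z$ always lies in $\mathcal L(Y)$. The vector $Q(u)$ is nonincreasing in $u$.

**Lemma 3.** Let $Z'$ be an independent copy of $Z$.

(i) For $0<p\leqslant1$,
$$p^2\,\hat w(Q(p))\leqslant2\,\mathbb E\hat w(Z)-\mathbb Ew(Z\wedge Z').$$

(ii) Suppose $Z$ always lies in $\mathcal L(Y)$, and let $\delta=\mathbb E[\hat w(Z)-w(Z)]$. For each $0<u\leqslant1$ there is $v\in(u/2,u]$ with
$$w(Q(v))\geqslant-h(Y)-2\delta/u.$$

*Proof.* Put $W(v)=w(Q(v))$. Let $U,U'$ be independent and uniform on $(0,1]$. Then $Z_\nu$ has the law of $Q_\nu(U)$, and $(Z\wedge Z')_\nu$ has the law of $Q_\nu(\max\{U,U'\})$. Since $w$ is linear, for every fixed $\zeta$ we get

$$\mathbb Ew(Z)=\int_0^1W(v)\,dv,\qquad \mathbb Ew(Z\wedge Z')=\int_0^12vW(v)\,dv,\qquad \mathbb Ew(Z\wedge\zeta)=\int_0^1w(Q(v)\wedge\zeta)\,dv.$$

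Fix $u$, and let $\zeta\leqslant Q(u)$ attain $\hat w(Q(u))$. If $v\leqslant u$, then $Q(v)\wedge\zeta=\zeta$. If $v>u$, then $Q(v)\vee\zeta\leqslant Q(u)$, so $w(Q(v)\vee\zeta)\leqslant w(\zeta)$, and (2) gives $w(Q(v)\wedge\zeta)\geqslant W(v)$. Therefore

$$u\,\hat w(Q(u))+\int_u^1W(v)\,dv\leqslant\mathbb Ew(Z\wedge\zeta)\leqslant\mathbb E\hat w(Z).\tag4$$

Integrate (4) over $u\in(0,1]$. The first term contributes at least $\frac12p^2\hat w(Q(p))$, and the second contributes $\frac12\mathbb Ew(Z\wedge Z')$. This proves (i).

Inequality (4) also gives $\int_0^uW\geqslant-\delta$. Since $W\leqslant h(Y)$, we obtain $\int_{u/2}^uW\geqslant-\delta-uh(Y)/2$. Now (ii) follows by averaging. ■

### B. The Main Inequality

Let $R$ be a random set that contains the sites independently. Fix $z^*\in\mathcal L$ and $0<\theta\leqslant1$. Call a set $S$ *robust* for coordinate $\nu$ if

$$\Pr\big(z_\nu(S\cup R)\geqslant z^*_\nu\big)\geqslant\theta.$$

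**Theorem 1.** Let $Y$ be a random set of sites, and let $p>0$. Suppose that, for each coordinate $\nu$, the set $Y$ is robust for $\nu$ with probability at least $p$. Then

$$w(z^*)\leqslant p^{-2}\big(7\,\mathbb Eh(Y)+16\,\theta^{-2}\,\mathbb Eh(R)\big).$$

*Proof.* For a fixed set $S$, apply Lemma 3(ii) with $u=\theta$ to the random vector $z(S\cup R)$. This vector is optimal in $\mathcal L(S\cup R)$, so $\delta=0$. We obtain a vector $T(S)\in\mathcal L(S)$ with three properties:

(a) $w(T(S))\geqslant-h(S)$;

(b) $\Pr(z_\nu(S\cup R)\geqslant T_\nu(S))\geqslant\theta/2$ for every $\nu$;

(c) $T_\nu(S)\geqslant z^*_\nu$ whenever $S$ is robust for $\nu$.

Next fix two sets $S,S'$, write $T=T(S)$ and $T'=T(S')$, and consider the random vector

$$N=z(S\cup R)\wedge z(S'\cup R)\in\mathcal L(S\cup S').$$

Both terms lie in $\mathcal L(R)$ and have nonnegative value. Hence $w(N)\geqslant-h(R)$ by (3), and $\hat w(N)\leqslant h(R)$.

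By Lemma 1(ii), the events in (b) are decreasing in $R$. Harris's inequality gives

$$\Pr\big(N_\nu\geqslant\min\{T_\nu,T'_\nu\}\big)\geqslant\theta^2/4.$$

So every quantile vector of $N$ at a level at most $\theta^2/4$ lies above $T\wedge T'$. Apply Lemma 3(ii) to $N$ with $u=\theta^2/4$ and $\delta\leqslant2\mathbb Eh(R)$. It yields $M\in\mathcal L(S\cup S')$ with

$$M\geqslant T\wedge T',\qquad w(M)\geqslant-h(S)-16\theta^{-2}\mathbb Eh(R).$$

Now use (3) and (a), first in $\mathcal L(S)$ and then in $\mathcal L(S')$:

$$w(T\wedge T')=w(M\wedge T\wedge T')\geqslant w(M)-2h(S)-2h(S').$$

Consequently, for an independent copy $Y'$ of $Y$,

$$\mathbb Ew(T(Y)\wedge T(Y'))\geqslant-5\,\mathbb Eh(Y)-16\theta^{-2}\mathbb Eh(R).$$

Finally apply Lemma 3(i) to $Z=T(Y)$. We have $\hat w(Z)\leqslant h(Y)$. By (c) we have $z^*\leqslant Q(p)$, so $w(z^*)\leqslant\hat w(Q(p))$. The theorem follows. ■

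The exponent 2 on $p$ and $\theta$ is what produces the ratio $2\ln n$.

## V. A ROUNDING PROCEDURE FOR P

Let $1/\epsilon\geqslant20$ be an integer, and set

$$t_1=3/\epsilon,\qquad t_2=3/\epsilon^2,\qquad q=\epsilon/(32n).$$

Let $\tau$ be the least multiple of $t_1$ such that

$$(\tfrac12-5\epsilon)\tau\geqslant\ln(1/q)+t_2.\tag5$$

Then $\tau\leqslant(2+40\epsilon)\ln n+O(\epsilon^{-2})$.

Let $F>0$ be a budget for the concentrators. Call a set $Y$ *good* if

$$d(Y)\leqslant\big((1+\epsilon)\tau+2/\epsilon\big)F\qquad\text{and}\qquad c(Y)\leqslant(1+\epsilon)C.$$

The procedure receives a vector $y\geqslant0$. Put $Y_0=\{j:y_j\geqslant\epsilon\}$. We assume that

$$d(Y_0)\leqslant2F/\epsilon,\qquad\sum_{j\notin Y_0}d_jy_j\leqslant F.\tag6$$

A *path* starts from $Y_0$ and has $m\tau$ rounds. In each round, every site $j\notin Y_0$ is drawn independently with probability $y_j/m$, and the drawn sites are added to the current set. For an integer $t$, let $Y_t$ be the set after $mt$ rounds. It contains the sites independently.

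Call a set $Y$ *weak*, for the current $\pi$, if $f(Y)>0$ and $\sum_j\alpha_j(Y)y_j<1-\epsilon$.

**Procedure ROUND($y$)**

*Step 1.* Set $\pi_i=\min\{c_{i0},C/n\}$ for all $i$. Let $K=\sum_i\lceil\log_2\max\{1,nc_{i0}/C\}\rceil$ and $M=\lceil3e^\tau\ln(2(K+1)(n+2))\rceil$.

*Step 2.* Draw $M$ new independent paths. If one of them ends in a good set, return that set. Otherwise, if one of them contains a weak set $Y$, return the vector $\alpha(Y)$.

*Step 3.* If some terminal $i$ is blocked at the end of at least $2qM$ paths, *raise* one such terminal: replace $\pi_i$ by $\min\{2\pi_i,c_{i0}\}$ and go to Step 2. Otherwise report failure.

*End.*

Step 2 is executed at most $K+1$ times. In the next three lemmas $\pi$ is fixed, and $H=h(Y_0)$.

**Lemma 4.** If a path contains a weak set with probability at most $e^{-\tau}$, then $\mathbb Ef(Y_t)\leqslant2e^{-(1-2\epsilon)t}H$ for $0\leqslant t\leqslant\tau$.

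*Proof.* Consider a round that starts from a set $Y$ that is not weak. We have $\sum_{j\notin Y_0}y_j/m\leqslant\epsilon$. So a given site $j\notin Y$ is the only one drawn with probability at least $(1-\epsilon)y_j/m$. The expected decrease of $f$ is therefore at least $(1-\epsilon)^2f(Y)/m$.

By induction on the rounds, the paths with no weak set in their first $mt$ rounds contribute at most $e^{-(1-2\epsilon)t}H$ to $\mathbb Ef(Y_t)$. The other paths contribute at most $e^{-\tau}H$. ■

Put $\beta=\frac12-2\epsilon$, $p=e^{-\beta t_1}$ and $\theta=e^{-\beta t_2}$. Define robustness with this $\theta$, and with $R$ distributed as $Y_{t_2}$.

**Lemma 5.** Let $z^*\in\mathcal L$. If $\Pr(z_\nu(Y_\tau)\geqslant z^*_\nu)\geqslant qe^{-2\epsilon\tau}$, then $Y_{t_1}$ is robust for $\nu$ with probability at least $p$.

*Proof.* Suppose not. Write $Y_\tau$ as the union of $L=\tau/t_1$ independent copies $S_1,\dots,S_L$ of $Y_{t_1}$. All of them are robust with probability at most $p^L=e^{-\beta\tau}$.

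Otherwise let $S_\ell$ be the first that is not robust. A given $\ell$ occurs with probability at most $p^{\ell-1}$. The later copies supply $\lfloor(L-\ell)t_1/t_2\rfloor$ independent copies of $R$. By Lemma 1(ii), the event $z_\nu(Y_\tau)\geqslant z^*_\nu$ requires $z_\nu(S_\ell\cup R)\geqslant z^*_\nu$ for each of them. Given $S_1,\dots,S_\ell$, these are independent events of probability less than $\theta$. Hence each $\ell$ contributes at most $e^{-\beta(\tau-t_1-t_2)}$, and

$$\Pr(z_\nu(Y_\tau)\geqslant z^*_\nu)\leqslant(L+1)e^{-\beta(\tau-t_1-t_2)}<e^{\epsilon\tau-\beta\tau+t_2}\leqslant qe^{-2\epsilon\tau}.$$

Here we used $L+1\leqslant e^L<e^{\epsilon\tau}$, $\beta(t_1+t_2)\leqslant t_2$, and (5). This is a contradiction. ■

**Lemma 6.** Suppose there is a set $I$ of terminals such that

(a) $\Pr(\lambda_i(Y_\tau)\geqslant\pi_i/2)\geqslant q$ for $i\in I$, and $\pi_i\leqslant C/n$ for $i\notin I$;

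(b) each terminal is blocked at $Y_\tau$ with probability at most $4q$;

(c) a path contains a weak set with probability at most $e^{-\tau}$.

Then $Y_\tau$ is good with probability at least $\epsilon/2$.

*Proof.* We first bound $H$. Define $z^*\in\mathcal L$ by

$$\lambda^*_i=\begin{cases}\lambda_i(Y_0)/2,&i\in I,\\0,&i\notin I,\end{cases}\qquad \sigma^*_j=\max_i\frac{(\lambda^*_i-c_{ij})^+}{a_{ij}},\qquad \rho^*_j=\begin{cases}0,&j\in Y_0,\\\sigma^*_j,&j\notin Y_0.\end{cases}$$

Since $c_{ij}\geqslant0$, we have $\sigma^*_j\leqslant\sigma_j(Y_0)/2$. Also $\sum_{i\notin I}\lambda_i(Y_0)\leqslant C$. It follows that

$$w(z^*)\geqslant(H-C)/2.\tag7$$

We check the hypothesis of Lemma 5 in every coordinate. It is trivial where $z^*_\nu=0$.

- For $\lambda^*_i>0$ it follows from (a), because $\lambda^*_i\leqslant\pi_i/2$.
- For $\sigma^*_j>0$, the maximum is attained by some $i\in I$. The event $\lambda_i(Y_\tau)\geqslant\pi_i/2$ implies $\sigma_j(Y_\tau)\geqslant\sigma^*_j$.
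- For $\rho^*_j>0$, take the same $i$ and require in addition that $j\notin Y_\tau$. Optimality then gives $\rho_j(Y_\tau)=\sigma_j(Y_\tau)\geqslant\rho_j^*$. Both events are decreasing, and $\Pr(j\notin Y_\tau)=(1-y_j/m)^{m\tau}\geqslant e^{-2\epsilon\tau}$. Harris's inequality completes the check.

Thus Theorem 1 applies with $Y=Y_{t_1}$. By Lemma 4, $\mathbb Eh(Y_t)\leqslant C+2e^{-(1-2\epsilon)t}H$. Also $p^{-2}=e^{(1-4\epsilon)t_1}$ and $\theta^{-2}=e^{(1-4\epsilon)t_2}$. Combining these facts with (7) gives

$$H\leqslant47e^{t_1+t_2}C+\big(28e^{-2\epsilon t_1}+64e^{t_1-2\epsilon t_2}\big)H.$$

The coefficient of $H$ on the right is $28e^{-6}+64e^{-3/\epsilon}<\frac12$. Hence $H\leqslant94e^{2t_2}C$.

Lemma 4 and (5) now give $\mathbb Ef(Y_\tau)\leqslant188q^2C$. So $h(Y_\tau)>(1+\epsilon)C$ has probability less than $\epsilon/5$. By (b), some terminal is blocked with probability at most $4qn=\epsilon/8$. If neither event occurs, then $c(Y_\tau)\leqslant(1+\epsilon)C$ by Lemma 1(iv).

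By (6), $\mathbb Ed(Y_\tau\setminus Y_0)\leqslant\tau F$. Markov's inequality shows that $d(Y_\tau\setminus Y_0)\leqslant(1+\epsilon)\tau F$ with probability at least $\epsilon/(1+\epsilon)$. So $Y_\tau$ is good with probability at least $\epsilon/(1+\epsilon)-\epsilon/5-\epsilon/8>\epsilon/2$. ■

**Theorem 2.** If $y$ satisfies (6), then ROUND($y$) fails with probability at most $\frac12$.

*Proof.* Call an execution of Step 2 *accurate* if the following hold for the current $\pi$.

- Each terminal with blocking probability less than $q$ is blocked on fewer than $2qM$ paths.
- Each terminal with blocking probability more than $4q$ is blocked on at least $2qM$ paths.
- Each of the events "the path ends in a good set" and "the path contains a weak set" is observed if its probability is at least $e^{-\tau}$.

Since $q\geqslant e^{-\tau}$, Chernoff's bounds show that an execution is inaccurate with probability at most $(n+2)\exp(-e^{-\tau}M/3)$. So all executions are accurate with probability at least $\frac12$.

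Suppose that they are, and that the procedure fails. Let $I$ be the set of terminals ever raised. When $i\in I$ was last raised, $\lambda_i(Y_\tau)$ equaled the old bound with probability at least $q$. The old bound is at least half the final one. By Lemma 1(ii), condition (a) of Lemma 6 therefore holds for the final $\pi$. Conditions (b) and (c) hold because the last execution was accurate. So a good set has probability at least $\epsilon/2\geqslant e^{-\tau}$ and would have been observed, a contradiction. ■

## VI. APPROXIMATION ALGORITHM FOR P

It remains to choose $y$.

**Algorithm DESIGN($F,C$)**

1. Delete the sites with $d_j>F$. If the set of remaining sites has line cost above $C$, report "no design." Let $J$ consist of the remaining sites with $d_j>\epsilon F/m$. If $J$ is empty, return all remaining sites. Otherwise set $\omega_j=1$ for $j\in J$.

2. *Repeat* $\Gamma=\lceil2m\epsilon^{-3}\ln m\rceil+1$ times:

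   2.1. set $y_j=F\omega_j/(d_j\sum_{l\in J}\omega_l)$ for $j\in J$, and $y_j=1$ for the other remaining sites;

   2.2. call ROUND($y$) until it does not fail; if it gives a good set, return that set;

   2.3. otherwise it gives a vector $\alpha$; for $j\in J$ put $g_j=\alpha_jF/d_j$ and multiply $\omega_j$ by $1+\epsilon^2g_j/m$.

3. Report "no design."

*End.*

**Theorem 3.** DESIGN($F,C$) either returns a good set or correctly reports that no set $Y^*$ has $d(Y^*)\leqslant F$ and $c(Y^*)\leqslant C$. Its expected running time is polynomial in the input length and $e^\tau$.

*Proof.* Step 1 is clearly correct. The remaining sites outside $J$ cost at most $\epsilon F$ in all, and $\sum_{j\in J}d_jy_j=F$. So (6) holds. By Theorem 2, Step 2.2 makes at most two calls on average. Each $\alpha$ is computed from linear programs that do not involve $\omega$, so all numbers have polynomial length. This gives the time bound.

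Suppose Step 3 is reached, and put $\eta=\epsilon^2/m$. Every weak set contains $Y_0$, so each $\alpha$ vanishes outside $J$. Weakness means that $\sum_jg_j\omega_j<(1-\epsilon)\sum_j\omega_j$. At the end, therefore, $\sum_j\omega_j\leqslant me^{(1-\epsilon)\eta\Gamma}$.

Since $0\leqslant\eta g_j\leqslant\epsilon$, we also have $\ln(1+\eta g_j)\geqslant(1-\epsilon/2)\eta g_j$. Let $\bar g_j$ and $\bar\alpha_j$ denote averages over the $\Gamma$ iterations. Then

$$(1-\epsilon/2)\eta\Gamma\bar g_j\leqslant\ln m+(1-\epsilon)\eta\Gamma<(1-\epsilon/2)\eta\Gamma.$$

Hence $\bar\alpha_j<d_j/F$ for all $j\in J$. If $Y^*$ uses no deleted site and $c(Y^*)\leqslant C$, Lemma 2 gives

$$1\leqslant\sum_{j\in Y^*}\bar\alpha_j<d(Y^*)/F.\qquad■$$

**Theorem 4.** There is a randomized algorithm with expected polynomial running time that always finds a feasible solution of P, of cost $\bar z$, and a bound $\underline z\leqslant v(\mathrm P)$ such that

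$$\bar z\leqslant\big(2\ln n+O(\ln^{2/3}n)\big)\,\underline z.$$

*Proof.* Take $1/\epsilon=\max\{20,\lceil\ln^{1/3}n\rceil\}$. Then $\tau\leqslant2\ln n+O(\ln^{2/3}n)$, and $e^\tau$ is polynomial in $n$.

First test whether $v(\mathrm P)=0$ by opening the sites with $d_j=0$. If it is not zero, the usual size bounds for basic solutions give a number $B_0>0$ of polynomial length with $B_0\leqslant v(\mathrm P)$.

Call DESIGN($B,B$) for $B=B_0,(1+\epsilon)B_0,(1+\epsilon)^2B_0,\dots$ until a set is returned. This takes polynomially many calls. Let $B$ be the last value tried, and put $\underline z=B/(1+\epsilon)$. By Theorem 3, $\underline z\leqslant v(\mathrm P)$ and

$$\bar z\leqslant\big((1+\epsilon)\tau+2/\epsilon+1+\epsilon\big)(1+\epsilon)\underline z.\qquad■$$

For small integer capacities, a routine combination of the greedy method of [17] with the rounding of [13] does better. We record the bound for comparison and prove it in Appendix A.

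**Theorem 5.** For integral instances, bounds with $\bar z\leqslant(\ln k+4)\underline z$ can be found deterministically in polynomial time.

## VII. HARDNESS OF APPROXIMATION

A *label cover* instance consists of a bipartite multigraph on $U\cup V$, a probability distribution $\mu$ that is positive on its edges, an alphabet $\Sigma$, and a partial map $\psi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies the edge $e=uv$ if $\psi_e$ sends the label of $v\in V$ to the label of $u\in U$. The *value* is the largest total probability of the edges satisfied by one labeling.

We use the following result of Dinur and Steurer [6, Corollary 1.4]. For instances of size $N$ with $|\Sigma|\leqslant N$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-3}$.

The reduction follows the pattern of those for set cover [7, 12, 14]. The difference is that each block of terminals has two sides, and only one side needs to be covered. A consistent labeling concentrates on one side. Any other solution has its effort divided between the two sides of some block.

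**Theorem 6.** Let $\delta>0$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm approximates P within $(2-\delta)\ln n$. This holds even for integral instances in which all terminals have the same traffic, only two capacities occur, and $k\leqslant n^2$.

*Proof.* Fix an integer $\Delta\geqslant\max\{2,10/\delta\}$. Take a label cover instance with $N$ large, and put

$$\eta=1/\Delta,\qquad b=N^{\Delta(\Delta+2)},\qquad\ell_0=\lfloor(1-\eta)^2\Delta\ln b\rfloor.$$

Identify $\Sigma$ with a set of nonzero vectors in $\mathbb F_2^r$, where $2^r\leqslant2N$.

*Partitions.* For each $\alpha\in\Sigma$, independently choose a uniformly random function $\varphi_\alpha:\{1,\dots,b\}\to\{1,\dots,\Delta\}$. With probability $1-o(1)$ the following holds.

(∗) For every $A\subseteq\Sigma$ with $|A|\leqslant\ell_0$ and every choice of values $s_\alpha$, $\alpha\in A$, some $x$ has $\varphi_\alpha(x)\neq s_\alpha$ for all $\alpha\in A$.

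Indeed, a given $x$ works with probability at least $(1-\eta)^{\ell_0}\geqslant e^{-\ell_0/(\Delta-1)}\geqslant b^{\eta-1}$. So (∗) fails with probability at most $(N\Delta+1)^{\ell_0}\exp(-b^\eta)=o(1)$.

*Terminals.* A *star* is a tuple $(e_1,\dots,e_\Delta)$ of edges with a common endpoint in $U$, repetitions allowed. Let $v_s$ be the endpoint of $e_s$ in $V$. For each star and each $g\in\mathbb F_2^r$, create a *block* with two sides, 0 and 1. Each side has $b$ terminals, numbered $1,\dots,b$, and each terminal has traffic $b$. Thus $n\leqslant4N^{\Delta+1}b\leqslant b^{1+\eta}$.

*Sites.* For each pair of terminals on opposite sides of a block, create a *free* site of cost 0 and capacity 1, adjacent to those two terminals only.

For each $v\in V$ and $\beta\in\Sigma$, create a *paid* site $(v,\beta)$ of capacity $nb$. Its cost is $\mu(v)$, the total probability of the edges at $v$. In the block given by $(e_1,\dots,e_\Delta)$ and $g$, its adjacencies are as follows. Whenever $v_s=v$ and $\alpha=\psi_{e_s}(\beta)$ is defined, the site is adjacent to every terminal $x$ on side $\langle g,\alpha\rangle$ with $\varphi_\alpha(x)=s$.

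Adjacent pairs have $c_{ij}=0$. All other lines, including those to the central site, have $c_{ij}=b^2$, that is, cost $b$ per unit of traffic.

Call a terminal *covered* if it is adjacent to an open paid site. If one side of a block is entirely covered, each terminal on the other side can use its $b$ free sites, and the block has line cost 0. If each side has an uncovered terminal, those two terminals have traffic $2b$ and only $2b-1$ free sites. The line cost is then at least $b$.

*Value 1.* Take a labeling that satisfies every edge. Open the free sites, and open $(v,\beta)$ whenever $\beta$ is the label of $v$. The cost is 1. In a star whose common endpoint has label $\alpha$, all $\Delta$ positions project to $\alpha$. So side $\langle g,\alpha\rangle$ of each of its blocks is entirely covered. Hence $v(\mathrm P)\leqslant1$.

*Small value.* Assume (∗) and that the value is at most $(\log N)^{-3}$. Suppose a design costs at most $\Lambda=2(1-\eta)^4\ln b$. Let $L_v$ be the set of labels $\beta$ with $(v,\beta)$ open, so that $\sum_v\mu(v)|L_v|\leqslant\Lambda$.

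Draw a star by choosing $u$ from the marginal of $\mu$ and then choosing $\Delta$ independent edges from $\mu$ conditioned on $u$. Put $\ell_1=\Delta\Lambda/(1-\eta)$. By Markov's inequality, $\sum_s|L_{v_s}|\leqslant\ell_1$ with probability at least $\eta$.

Say that positions $s\neq s'$ *clash* if both of their lists have size at most $\ell_1$ and $\psi_{e_s}(L_{v_s})$ meets $\psi_{e_{s'}}(L_{v_{s'}})$. To bound the probability of a clash, label each $v$ by a random member of $L_v$. Independently, label each $u$ by choosing a random edge at $u$ and projecting a random member of the list at its other end. Where a rule is undefined, use any label. The expected value of this labeling is at least $\ell_1^{-2}$ times the probability that two given positions clash. Hence some clash occurs with probability at most $\Delta^2\ell_1^2(\log N)^{-3}=o(1)$.

So there is a star with $\sum_s|L_{v_s}|\leqslant\ell_1$ and no clash. Let $A=\bigcup_s\psi_{e_s}(L_{v_s})$. Then $|A|\leqslant\ell_1$, and each $\alpha\in A$ arises at exactly one position $s_\alpha$.

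For uniform $g$, the bits $\langle g,\alpha\rangle$, $\alpha\in A$, are unbiased and pairwise independent. Therefore $\mathbb E\big(\sum_{\alpha\in A}(-1)^{\langle g,\alpha\rangle}\big)^2=|A|$. For some $g$, then, each side receives at most

$$(\ell_1+\sqrt{\ell_1})/2=(1-\eta)^3\Delta\ln b+O(\sqrt{\ln b})\leqslant\ell_0$$

members of $A$. By (∗), each side of that block has an uncovered terminal. The design costs at least $b>\Lambda$, a contradiction.

Thus $v(\mathrm P)>\Lambda\geqslant2(1-\eta)^5\ln n\geqslant(2-\delta)\ln n$. The construction has polynomial size, and $k=nb\leqslant n^2$. An algorithm with ratio $(2-\delta)\ln n$ would distinguish the two cases. ■

**Corollary 1.** Fix $\kappa>0$, and consider integral instances with $k\leqslant n^\kappa$. The ratio $(\min\{\kappa,2\}+o(1))\ln n$ can be achieved in expected polynomial time. Unless NP ⊆ BPP, the ratio $(\min\{\kappa,2\}-\delta)\ln n$ cannot be achieved for any fixed $\delta>0$.

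*Proof.* Theorems 4 and 5 give the first statement, and Theorem 6 gives the second for $\kappa\geqslant2$. For $\kappa<2$, pad the instance of Theorem 6 to $n'=\lceil n^{2/\kappa}\rceil$ terminals, giving the new terminals free lines to the central site. Then $k\leqslant(n')^\kappa$ and $2\ln n=(\kappa-o(1))\ln n'$. ■

The same threshold holds for *simultaneous source location* in directed graphs with vertex costs. Here the arcs have integer capacities and the $n$ vertices have nonnegative integer demands. A cheapest set of unlimited sources must be chosen so that one flow meets all demands. The ratio in [2] is logarithmic in the total demand. The following is proved in Appendix B.

**Corollary 2.** Directed simultaneous source location with vertex costs can be approximated within $(2+o(1))\ln n$ in expected polynomial time. Unless NP ⊆ BPP, it cannot be approximated within $(2-\delta)\ln n$ for any fixed $\delta>0$.

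## VIII. CONCLUDING REMARKS

Assuming NP ⊄ BPP, we have determined the leading term of the best worst-case guarantee for concentrator location with splittable traffic and general costs. Like the algorithm of [13], ours certifies its design with a lower bound. Its running time is a large polynomial, and we have made no computational tests. The following questions remain open.

(i) The instances of Theorem 6 use two capacities. Equivalently, they use one capacity and site-dependent loads. If all capacities are equal and $a_{ij}=a_i$, the threshold lies between $\ln n$ and $2\ln n$. What is it?

(ii) Can the guarantee of Theorem 4 be achieved deterministically?

(iii) What is the true order of the second term in Theorem 4?

## APPENDIX A (PROOF OF THEOREM 5)

Let $G(Y)$ be the least cost of serving all traffic when every site may be used, but each unit sent to a site $j\notin Y$ pays a surcharge $d_j$. By duality, $G(Y)$ is the maximum in (1), with $\pi_i=c_{i0}$ and the added bounds $\rho_j\leqslant d_j$. The proof of Lemma 1(iii) shows that $G$ is nonincreasing and supermodular.

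The problem defining $G(Y)$ is a transportation problem, so it has an optimal solution in whole units. Every site outside $Y$ that this solution uses pays at least $d_j$ in surcharges. Opening all such sites gives a design of cost at most $d(Y)+G(Y)$.

Fix $B>0$. Start with the set $Y$ of sites of cost zero. While $G(Y)>2B$, add a site that maximizes $[G(Y)-G(Y+j)]/d_j$ among the closed sites with $d_j\leqslant B$. Stop if there is none.

Suppose $v(\mathrm P)\leqslant B$, with optimal set $Y^*$. Then $G(Y^*)\leqslant B$, $d(Y^*)\leqslant B$, and $G(\emptyset)\leqslant c(Y^*)+kd(Y^*)\leqslant kB$. By supermodularity, the maximum in each step is at least $(G(Y)-B)/B$. So adding $j$ leaves at most an $e^{-d_j/B}$ fraction of $G-B$. The sites added before the last one therefore cost at most $B\ln k$, and the final design costs at most $(\ln k+3)B$.

Failure to obtain such a design thus proves $v(\mathrm P)>B$. Search over $B$ as in Theorem 4, with steps of ratio $1+1/\lceil\ln k+3\rceil$. ■

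## APPENDIX B (PROOF OF COROLLARY 2)

Make each vertex $v$ a terminal. Its traffic $a_v$ is its demand plus the total capacity of its outgoing arcs. Omit it if $a_v=0$. Make each arc $uv$ a free site with the capacity of the arc, adjacent to $u$ and $v$. Give each terminal $v$ a private site with capacity $a_v$ and the cost of the vertex. Give all other lines a prohibitive cost per unit.

Given a feasible flow, let the site $uv$ offer the flow on $uv$ to terminal $v$ and the rest of its capacity to $u$. This serves every terminal that is not a source. Conversely, given an assignment, let the flow on $uv$ be the amount that the site $uv$ takes from $v$. Every vertex that is not a source then has net inflow at least its demand, and any surplus can be removed by flow decomposition. So the feasible sets agree, and Theorem 4 applies.

For the lower bound, take as vertices the terminals and the paid sites of Theorem 6. There are at most $n+N^2\leqslant2n$ of them. Paid sites keep their costs, and terminals get cost $b$. Terminals on side 1 have demand $b$, and all other demands are zero. Add an arc of capacity $b$ from each paid site to each adjacent terminal. In each block, add an arc of capacity 1 from each terminal on side 0 to each terminal on side 1.

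A set of paid sites is then feasible exactly when it covers one whole side of every block. The gap of Theorem 6 carries over. ■
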